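# Sup-Norm Optimality of the Untuned Lasso for Wide Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration schemes for the Lasso in sup-norm loss look for a tuning parameter that dominates the noise. We show that this is unnecessary for wide random designs. Let the regression vector be fixed and $s$-sparse, let $\sigma$ be the noise level, and let $p/n$ and $n/(s\log p)$ exceed a large constant. With high probability, every Lasso solution with tuning parameter between zero and a constant multiple of $\sigma\sqrt{\log(p)/n}$ then has sup-norm error of the minimax order $\sigma\sqrt{\log(p)/n}$. This includes basis pursuit, which interpolates the noise and has no tuning parameter. The result covers Gaussian designs whose precision matrix has bounded absolute row sums, with arbitrary noise independent of the design. It also covers designs with independent bounded entries, with Gaussian noise and $n\gtrsim\log^2p$.

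We then consider independent sub-Gaussian entries, polynomially growing $p/n$, sparsity $s\le n/\log^3p$, and noise that has a smooth density and no dominant entries. Here, the same part of the path agrees to first order with soft thresholding at level $\max\{\lambda,\sigma\sqrt{2\log(p/n)/n}\}$, where $\sigma$ is the realized noise level. For strong signals, basis pursuit is therefore asymptotically within a factor of two of the best point on the path, and it matches that point when $p\ge n^{4/3}$.

## 1. Introduction

The tuning parameter of the Lasso is usually described as balancing two errors: large values shrink the signal, and small values let in the noise. Chichignoud, Lederer and Wainwright (2016) built a calibration scheme for sup-norm loss on this description. Their benchmark is the smallest tuning parameter that dominates the noise, and their Lepski-type tests attain its error bound up to a factor of three. The scheme requires a valid design-dependent constant. Their simulations use a second and stronger benchmark, the tuning parameter that minimizes the realized sup-norm loss. Their theory does not say where this minimizer lies, or what happens to the loss below the noise level.

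We answer both questions for wide random designs. *The sup-norm error keeps the optimal order all the way down to tuning parameter zero* (Theorem 1, for the Gaussian and bounded designs specified below). The estimator at zero is basis pursuit (Chen et al., 1998), a linear program with no inputs other than the data. It fits the noise exactly, but spreads it so evenly that no coordinate is badly affected. For designs with independent sub-Gaussian entries, under growth and noise conditions, we also find the loss curve with its exact constants (Theorem 5 and Corollary 6). If $p\ge n^{4/3}$ and the signals are strong, this curve is first flat and then increasing, so that zero is an asymptotically optimal tuning parameter.

Existing sup-norm bounds of the optimal order concern tuning parameters at the noise level or above. Lounici (2008) and Ye and Zhang (2010) treat fixed designs under incoherence-type conditions, which for generic wide matrices require $n\gtrsim s^2$. Wainwright (2009) and Bellec and Zhang (2022) treat Gaussian designs with $n$ nearly linear in $s$. Chen et al. (2026) obtain the optimal error from about $s\log p$ random measurements with a three-stage algorithm that takes the sparsity as an input. They also show that order $s^2$ measurements are necessary when signal and noise may depend on the design.

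For basis pursuit on noisy data, the literature concerns the $\ell_2$ and prediction errors (Wojtaszczyk, 2010; Chinot et al., 2022; Wang et al., 2022; Kur and Pathak, 2026). For isotropic Gaussian designs, the $\ell_2$-error is of order $\sigma/\sqrt{\log(p/n)}$, which is far from optimal. As a bound on the sup-norm, it exceeds ours by a factor of nearly $\sqrt n$ when $p$ is polynomial in $n$. To our knowledge, no sup-norm bound of the optimal order was known for this estimator.

Section 2 contains the finite-sample guarantee, a consequence for variable selection, and the method of proof. Section 3 compares basis pursuit with the best point on the path, and Section 4 concludes. The proofs are in Appendices A and B. Appendix C shows that non-Gaussian designs do need a condition on the noise.

*Notation:* We write $X_j$ for the $j$th column of $X$, $X_{-j}$ for the other columns, $e_j$ for the $j$th unit vector, and $u\cdot v$ for the inner product. The standard normal upper tail is $\bar\Phi$, the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\|A\|_{\infty\to\infty}$ is the largest absolute row sum of $A$. The map $\operatorname{soft}(z,\theta)=\operatorname{sign}(z)(|z|-\theta)_+$ acts on each coordinate.

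## 2. Background and Methodology

### 2.1 Framework

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\beta^*+\varepsilon. \tag{Model}$$
The vector $\beta^*$ is deterministic with support $S$, and $s:=\max\{|S|,1\}$. The noise $\varepsilon$ is independent of $X$. For $\lambda>0$, the Lasso (Tibshirani, 1996) is
$$\hat\beta_\lambda\in\arg\min_b\Big\{\frac{\|Y-Xb\|_2^2}{2n}+\lambda\|b\|_1\Big\}, \tag{Lasso}$$
and for $\lambda=0$ we take basis pursuit,
$$\hat\beta_0\in\arg\min_b\{\|b\|_1: Xb=Y\}.$$
If there are several solutions, our bounds hold for all of them.

Our $\lambda$ is half that of Chichignoud et al. (2016), so their requirement that the penalty dominate the noise reads $\lambda\ge2\|X^\top\varepsilon\|_\infty/n$. We set
$$\sigma_\varepsilon:=\|\varepsilon\|_2/\sqrt n,\qquad L:=\log p,\qquad r:=\sqrt{L/n}.$$
We consider two models, each described by a constant $\kappa\ge2$.

**Assumption G (Gaussian design, any noise).** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma_{jj}=1$ and $\|\Sigma^{-1}\|_{\infty\to\infty}\le\kappa$. The noise is nonzero but otherwise arbitrary, and $\sigma:=\sigma_\varepsilon$.

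**Assumption B (bounded design, Gaussian noise).** The entries of $X$ are independent, have mean zero and variance one, and are bounded by $\kappa$ in absolute value. The noise is $\mathcal N(0,\sigma^2 I)$ with $\sigma>0$.

Assumption G permits dependent noise without any moments. It contains the equicorrelated designs of Chichignoud et al. (2016): for correlation $\varrho\in[0,1)$, one can take $\kappa=2/(1-\varrho)$. Assumption B contains discrete designs such as random signs. For designs with independent entries, we put $\Sigma=I$.

### 2.2 Guarantees Without Calibration

**Theorem 1 (Optimality down to zero).** *For every $\kappa\ge2$ and $M\ge1$, there is a constant $K$ with the following property. Suppose that $p\ge Kn$ and $n\ge Ks\log p$. Suppose also that either Assumption G holds, or Assumption B holds and $n\ge K\log^2p$. Then, with probability at least $1-1/p$,*
$$\sup_{0\le\lambda\le M\sigma\sqrt{\log(p)/n}}\|\hat\beta_\lambda-\beta^*\|_\infty\;\le\;K\sigma\sqrt{\frac{\log p}{n}}.$$

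The proof is in Appendix A. For Gaussian noise, the standard Fano argument shows that no estimator has a better worst-case rate, even if $s=1$ and $\sigma$ is known. Basis pursuit attains this rate without knowing $\sigma$, $s$, or any property of $\Sigma$. Since the bound is uniform in $\lambda$, it also applies to every data-driven choice that falls in the stated range.

The condition $p\ge Kn$ can be arranged by appending independent columns, standard normal under Assumption G or random signs under Assumption B. The theorem then applies with the enlarged $p$. Appended columns also supply a threshold for variable selection.

**Corollary 2 (Variable selection).** *Let the entries of $X$ be i.i.d. from a known law, and let $\delta\in(0,1)$. Append $m\ge p/\delta$ independent columns with entries from this law, and suppose that the enlarged model satisfies the conditions of Theorem 1 with $M=1$. Let $\hat\beta$ be its basis pursuit solution of smallest Euclidean norm, and set*
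$$\hat S:=\Big\{j\le p:\ |\hat\beta_j|>\max_{k>p}|\hat\beta_k|\Big\}.$$
*If $\min_{j\in S}|\beta_j^*|>2K\sigma\sqrt{\log(p+m)/n}$, then $\hat S=S$ with probability at least $1-\delta-1/p$.*

The only input to this rule is the error level $\delta$. Artificial variables have been used for calibration by Wu et al. (2007), and thresholded basis pursuit has been proposed by Saligrama and Zhao (2011) and Descloux and Sardy (2021). Theorem 1 shows that a single fit suffices at the signal strength $\sigma\sqrt{\log(p+m)/n}$.

### 2.3 Pinning One Coordinate

Below the noise level, the Lasso can have $n$ active variables, and the usual cone conditions do not apply. We instead fix one coordinate at a wrong value and show that the objective function pushes it back.

For $\mu>0$, let
$$F_\mu(b):=\frac{\|Y-Xb\|_2^2}{2n\mu}+\|b\|_1 .$$
Given an index $j$ and a number $t$, let $b^t$ minimize $F_\mu$ subject to $b_j=\beta_j^*+t$, and define
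$$u:=\frac{Y-Xb^t}{n\mu},\qquad \eta:=\frac{\Sigma^{-1}e_j}{(\Sigma^{-1})_{jj}},\qquad x:=X\eta,\qquad W:=\varepsilon-tx. \tag{1}$$
In all our models, $x$ is independent of $X_{-j}$, and $\|\eta\|_1\le\kappa$ because $(\Sigma^{-1})_{jj}\ge1$. For independent entries, $x=X_j$.

**Lemma 3 (Pinned Lasso).** *The vector $u$ is a function of $(X_{-j},W)$. For $k\ne j$, the number $X_k\cdot u$ is a subgradient of $|\cdot|$ at $b^t_k$. Moreover, for every $b$,*
$$F_\mu(b)-\min F_\mu\;\ge\;|b_j|-|b_j^t|-(X_j\cdot u)(b_j-b_j^t). \tag{2}$$

*Proof.* The pinned problem is a Lasso with design $X_{-j}$ and response
$$Y-(\beta_j^*+t)X_j=X_{-j}(\beta^*+t\eta)_{-j}+W.$$
Its residual is unique, which gives the first claim. The second claim is its optimality condition. By convexity of the squared loss,
$$F_\mu(b)-F_\mu(b^t)\ge\sum_k\big\{|b_k|-|b_k^t|-(X_k\cdot u)(b_k-b_k^t)\big\}.$$
The terms with $k\ne j$ are nonnegative, and $F_\mu(b^t)\ge\min F_\mu$. ∎

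**Lemma 4 (Discretization).** *Suppose that $\mathcal K:=\{v:\|X^\top v\|_\infty\le1\}$ lies in the centered Euclidean ball of radius $B$. Then for $0\le\lambda\le\mu$ with $\mu>0$,*
$$F_\mu(\hat\beta_\lambda)\le\min F_\mu+nB^2(\mu-\lambda)/2 .$$

*Proof.* Since $\mathcal K$ is bounded, $X$ has rank $n$ and $\hat\beta_0$ exists. Let $V(\lambda):=\min F_\lambda$ for $\lambda>0$, and $V(0):=\|\hat\beta_0\|_1$. By duality,
$$V(\lambda)=\max_{v\in\mathcal K}\{Y\cdot v-n\lambda\|v\|_2^2/2\}\qquad\text{for all }\lambda\ge0.$$
Hence $F_\mu(\hat\beta_\lambda)\le V(\lambda)\le V(\mu)+nB^2(\mu-\lambda)/2$. ∎

It remains to control $X_j\cdot u$. Leave-one-column-out arguments (El Karoui et al., 2013; Javanmard and Montanari, 2018) compare two fits and need the solution to be stable. Such stability is hard to establish near interpolation. We avoid the comparison by *conditioning on $W$ rather than on $\varepsilon$*. Given $(X_{-j},W)$, the vector $u$ is fixed, while $x$ is still random, with a conditional mean of order $t$ in the direction of $-W$. Alignment of $u$ with $W$ therefore produces a restoring force proportional to $t$, whatever the value of $\mu$. This step resembles a power calculation for the conditional randomization test of Candès et al. (2018).

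## 3. Comparison with the Oracle

We now compare basis pursuit with the tuning parameter that minimizes the realized loss. The results in this section are asymptotic: $n\to\infty$ with $\kappa\ge 2$ fixed.

**Assumption U (sub-Gaussian design, smooth noise).**

1. The entries of $X$ are independent, with mean zero, variance one, and $\|X_{ij}\|_{\psi_2}\le\kappa$.
2. The dimensions satisfy $n^{1+1/\kappa}\le p\le n^\kappa$ and $s\le n/\log^3p$.
3. For a deterministic $\sigma>0$, the noise vector has a positive density $f$ such that
$$\int \frac{f(y+h)^2}{f(y)}\,dy\le\exp\big(\kappa\|h\|_2^2/\sigma^2\big)\qquad\text{for all }h\in\mathbb R^n .$$
4. With probability tending to one, $\sigma/\kappa\le\sigma_\varepsilon\le\kappa\sigma$ and $\|\varepsilon\|_\infty\le\sigma n^{1/2-1/\kappa}$.

Condition 3 holds for white Gaussian noise. By convexity of the $\chi^2$-divergence, it is preserved when any independent vector is added, so the noise may be correlated. It also holds for i.i.d. noise with a Lipschitz log-density. In particular, Laplace noise and Student noise with more than two degrees of freedom satisfy conditions 3 and 4 for suitable $\kappa$.

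**Theorem 5 (The path in sup-norm).** *Suppose that Assumption U holds, and put*
$$\lambda_0:=\sigma_\varepsilon\sqrt{\frac{2\log(p/n)}{n}} .$$
*For every $M\ge1$, there is a constant $K=K(\kappa,M)$ such that, with probability tending to one,*
$$\sup_{0\le\lambda\le M\sigma r}\Big\|\hat\beta_\lambda-\operatorname{soft}\Big(\beta^*+\frac{X^\top\varepsilon}{n},\ \lambda\vee\lambda_0\Big)\Big\|_\infty\le K\sigma\,\frac{(\log p)^{1/4}}{\sqrt n}.$$

The remainder is of smaller order than $\sigma r$, and no condition on the size of the coefficients is needed. Thus, lowering $\lambda$ below $\lambda_0$ has no first-order effect on any coordinate. Basis pursuit applies the threshold $\lambda_0$ on its own, and this threshold scales with the realized noise level.

**Corollary 6 (Exact loss and the oracle).** *Suppose that Assumption U holds with $p=n^{\alpha+o(1)}$ and $|S|=n^{\gamma+o(1)}$, and that $\min_{j\in S}|\beta_j^*|/(\sigma r)\to\infty$. Then for every fixed $M$, uniformly in $0\le\lambda\le M\sigma r$,*
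$$\|\hat\beta_\lambda-\beta^*\|_\infty=\max\Big\{(\lambda\vee\lambda_0)+\sigma_\varepsilon\sqrt{\tfrac{2\log s}{n}},\ \ \sigma_\varepsilon\sqrt{\tfrac{2\log p}{n}}-(\lambda\vee\lambda_0)\Big\}+o_{\mathbb P}(\sigma r). \tag{3}$$
*Moreover, in probability,*
$$\frac{\|\hat\beta_0-\beta^*\|_\infty}{\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta^*\|_\infty}\;\longrightarrow\;\max\Big\{1,\ \frac{2(\sqrt\alpha-\sqrt{\alpha-1})}{\sqrt\alpha+\sqrt\gamma}\Big\}. \tag{4}$$

The limit in (4) is always less than two. It equals one exactly when $\sqrt\alpha-\sqrt\gamma\le2\sqrt{\alpha-1}$, and hence whenever $\alpha\ge4/3$.

In contrast, consider $\lambda=2\|X^\top\varepsilon\|_\infty/n$, the smallest tuning parameter that dominates the noise. By (3), its loss is asymptotic to $\sigma_\varepsilon(2\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. This is asymptotically at least $3/2$ times the loss of basis pursuit.

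## 4. Conclusions

For the wide random designs studied here, the Lasso attains the optimal sup-norm rate without calibration. Under the conditions of Corollary 6 with $p\ge n^{4/3}$, calibration cannot even improve the leading constant. For prediction and $\ell_2$-estimation, the earlier results on basis pursuit show that a positive penalty is essential.

Our results have three limitations. They concern a random design and a regression vector that does not depend on it, whereas the scheme of Chichignoud et al. (2016) also applies to fixed designs. The constant in Theorem 1 is not explicit. Finally, the relative remainder in Theorem 5 decays only logarithmically. It would be interesting to find the exact loss curve for correlated designs, and to treat discrete noise together with discrete designs.

## Appendix A. Proof of Theorem 1

Under Assumption G, we condition on $\varepsilon$. In all cases, we rescale so that $\sigma=1$. Under Assumption G, we also multiply $(X,\varepsilon)$ from the left by an independent uniformly distributed orthogonal matrix. This leaves all estimators unchanged, so we may take $\varepsilon$ uniform on the sphere of radius $\sqrt n$ and independent of $X$.

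Put
$$\ell:=\log(ep/n)\le L,\qquad \rho:=\sqrt{\ell/n}\le r.$$
Positive constants $c,C$ depend only on $\kappa$ and $M$ and may change from line to line. The constant $K$ is chosen last. Note that $\Sigma\succeq I/\kappa$.

If $\xi$ has independent, centered, unit-variance entries with $\psi_2$-norms at most $C$, then $\mathbb E(\xi\cdot v)_+=\mathbb E|\xi\cdot v|/2\ge c\|v\|_2$. The Paley–Zygmund inequality thus gives a constant $c_0\in(0,1/2)$ with
$$\mathbb P(\xi\cdot v\ge c_0\|v\|_2)\ge c_0\qquad\text{for all }v. \tag{5}$$

### A.1 The Dual Feasible Set

Lemma 8 below is a form of a known inclusion for random polytopes (Gluskin, 1989; Litvak et al., 2005). We derive it from the sample compression argument of Littlestone and Warmuth (1986), which we need again later.

**Lemma 7.** *Let $\xi_1,\dots,\xi_m$ be independent random vectors in $\mathbb R^n$ with $m\ge n$. Let $J$ be $[-1,1]$ or $(-\infty,1]$. Let $\mathcal N$ be a norm such that $\mathcal N(v)>1$ implies $\mathbb P(\xi_k\cdot v\notin J)\ge\pi_0$ for all $k$. Then, with probability at least $1-(4em/n)^ne^{-\pi_0(m-n)}$,*
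$$\{v:\xi_k\cdot v\in J\text{ for all }k\}\subseteq\{v:\mathcal N(v)\le1\}.$$

*Proof.* Intersect the set on the left with a fixed cube whose interior contains the unit ball of $\mathcal N$. Each vertex of the resulting polytope is the unique common point of $n$ of its at most $2(m+n)$ bounding hyperplanes. There are at most $(4em/n)^n$ choices of such hyperplanes.

Each choice involves at most $n$ of the $\xi_k$. Conditionally on these, a candidate vertex with $\mathcal N>1$ satisfies the remaining constraints with probability at most $e^{-\pi_0(m-n)}$. So with the stated probability, all vertices lie in the unit ball, and hence so does the polytope. Since the original set is convex and contains zero, it lies in the unit ball as well. ∎

We apply Lemma 7 to the sets $\mathcal K_j:=\{v:\|X_{-j}^\top v\|_\infty\le1\}$, with $\pi_0:=10n\ell/p$. If $p\ge4n$ and $n\ge L$, the failure probabilities summed over $j$ are at most $p\,e^{n(\ell+\log4)-5n\ell}\le e^{-n}$.

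For $m\ge1$, define
$$\|v\|_{[m]}:=\begin{cases}\sqrt m\,\|v\|_2&\text{under Assumption G},\\[2pt] \min_{v=v'+v''}\{\|v'\|_1+\sqrt m\,\|v''\|_2\}&\text{under Assumption B}.\end{cases}$$
In both cases, $\|v\|_2\le\|v\|_{[m]}\le\sqrt m\|v\|_2$, and $\|v\|_{[m']}\le\sqrt{m'/m}\,\|v\|_{[m]}$ for $m'\ge m$.

**Lemma 8.** *Under the conditions of Theorem 1, with probability at least $1-e^{-n}$, we have $\|v\|_{[\ell]}\le C$ for all $j$ and all $v\in\mathcal K_j$.*

*Proof.* Under Assumption G, write $X=\kappa^{-1/2}G+G'$, where $G$ has independent standard normal entries and is independent of $G'$. Given $G'$, the columns are independent. If $\|v\|_2>\sqrt{\kappa/\ell}$, then
$$\mathbb P(|X_k\cdot v|>1\mid G')\ge\bar\Phi(\sqrt\ell)\ge\pi_0$$
once $p/n$ is large. Lemma 7 gives the claim.

Under Assumption B, we use the block argument of Montgomery-Smith (1990). Let $m:=\lfloor\ell/(2\log(1/c_0))\rfloor$, which is at least one when $p/n$ is large. Sort the coordinates of $v$ by decreasing magnitude, and assign them cyclically to blocks $B_1,\dots,B_m$. Let $v'$ keep the $m$ largest coordinates, and let $v'':=v-v'$.

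Then $\|v_{B_i}\|_2$ is at least the $i$th largest magnitude. It is also at least $\|v''\|_2/\sqrt m$, because each coordinate dominates all $m$ coordinates of the next cycle. Hence $\sum_i\|v_{B_i}\|_2\ge\|v\|_{[m]}/2$. Applying (5) to each block gives
$$\mathbb P\big(X_k\cdot v\ge c_0\|v\|_{[m]}/2\big)\ge c_0^m\ge e^{-\ell/2}\ge\pi_0 .$$
Lemma 7 with $\mathcal N=c_0\|\cdot\|_{[m]}/2$ completes the proof, since $\ell\le Cm$. ∎

### A.2 Alignment of the Dual Vector

We use the matrix deviation inequality and Talagrand's comparison inequality, in the following form (see Liaw et al., 2017). Let $A$ have $n$ independent, centered, isotropic rows with $\psi_2$-norms at most $C$. Let $\mathcal T$ be a symmetric subset of the unit ball with Gaussian width $w(\mathcal T)$, and let $v$ be a fixed unit vector. Then, with probability at least $1-4e^{-z^2}$,
$$\sup_{h\in\mathcal T}\Big(\big|\|Ah\|_2-\sqrt n\|h\|_2\big|+|v\cdot Ah|\Big)\le C\big(w(\mathcal T)+z\big).$$

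We apply this conditionally on $\varepsilon$, with $A=X\Sigma^{-1/2}$, with $v=\hat\varepsilon:=\varepsilon/\|\varepsilon\|_2$, and with
$$\mathcal T=\{\Sigma^{1/2}\Delta:\ \|\Sigma^{1/2}\Delta\|_2\le1,\ \|\Delta\|_1\le\sqrt k\},\qquad k=\lceil c'n/\ell\rceil .$$
To bound the width, let $g$ be standard normal and split $\Sigma^{1/2}g$ into its $k$ largest coordinates and the rest. This shows that $\sup_{h\in\mathcal T}g\cdot h$ is at most $\sqrt\kappa+1$ times the Euclidean norm of those $k$ coordinates. As each coordinate is standard normal, $w(\mathcal T)\le C\sqrt{k\log(ep/k)}$. This is an arbitrarily small multiple of $\sqrt n$ if $c'$ is small and $n\ge\ell/c'$.

By homogeneity, with probability at least $1-4e^{-cn}$, all $\Delta\in\mathbb R^p$ satisfy
$$\Big|\frac{\|X\Delta\|_2}{\sqrt n}-\|\Sigma^{1/2}\Delta\|_2\Big|+\frac{|\hat\varepsilon\cdot X\Delta|}{\sqrt n}\le\frac{\|\Sigma^{1/2}\Delta\|_2}{10}+C\rho\|\Delta\|_1. \tag{6}$$
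This argument and the next lemma apply under Assumption U as well.

For the pinned problem (1), write
$$\Delta:=b^t-\beta^*,\quad N:=\|\Delta\|_1,\quad H:=\|\Sigma^{1/2}\Delta\|_2,\quad R:=\sqrt n\,\mu\|u\|_2,\quad D:=R^2/\mu+N .$$

**Lemma 9.** *Suppose that (6) holds and that $1/\kappa\le\sigma_\varepsilon\le\kappa$. Then for all $j$, $|t|\le1$ and $0<\mu\le(M+1)r$,*
$$R+\rho N\ge c,\qquad rD\ge c,\qquad H\le CrD,\qquad W\cdot u\ge(1-C\sqrt s\,r)D .$$

*Proof.* We have $\varepsilon=n\mu u+X\Delta$. Using (6) once for the norm of $X\Delta$ and once for its inner product with $\hat\varepsilon$, we get
$$0.9H\le\sigma_\varepsilon+R+C\rho N,\qquad \sigma_\varepsilon\le R+0.1H+C\rho N .$$
Together, these give $R+\rho N\ge c$. Since $\mu\le Cr$ and $\rho\le r$, it follows that $rD\ge c$. Next, $R\le(1+\mu D)/2$ and $\rho N\le rD$, so the first inequality gives $H\le CrD$.

Finally, $W=n\mu u+X(\Delta-t\eta)$, and the $j$th coordinate of $\Delta-t\eta$ vanishes. By Lemma 3, $|X_k\cdot u|\le1$ for $k\ne j$, and $(X_k\cdot u)\Delta_k=|\Delta_k|$ for $k\notin S\cup\{j\}$. Therefore
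$$W\cdot u\ge R^2/\mu+N-2\|\Delta_S\|_1-|t|\,\|\eta\|_1\ge D-2\sqrt{\kappa s}\,H-\kappa .$$
The last claim follows from $H\le CrD$ and $1\le CrD$. ∎

The condition on $\sigma_\varepsilon$ holds with probability at least $1-2e^{-cn}$. On the events of Lemmas 8 and 9, and for large $K$, we have $W\cdot u\ge D/2$. We claim that
$$r\,W\cdot u\ge c\,\big(1+\|u\|_{[L]}\big). \tag{7}$$
We know that $rD\ge c$, and that one of $R$ and $\rho N$ is bounded below.

- If $R\ge c$, then $D\ge R\sqrt n\|u\|_2$ gives $rD\ge c\sqrt L\|u\|_2\ge c\|u\|_{[L]}$.
- If $\rho N\ge c$, then $rD\ge cr/\rho$. Since $u\in\mathcal K_j$, Lemma 8 gives $\|u\|_{[L]}\le(r/\rho)\|u\|_{[\ell]}\le Cr/\rho$.

In both cases, (7) follows.

### A.3 The Restoring Force

Fix $j$ and $\mu$, and let $t=Tr$, where $T$ is a large constant. The constants $c,C$ do not depend on $T$. We take $K$ large in terms of $T$, so that in particular $\kappa t\le1$. We show that, with probability at least $1-Cp^{-7}$,
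$$W\cdot u\ge0\quad\Longrightarrow\quad x\cdot u\le-c\,t\,W\cdot u+C\|u\|_{[L]} . \tag{8}$$

**Under Assumption G.** The entries of $x$ are i.i.d. centered normal with variance in $[1/\kappa,1]$. With the stated probability,
$$n/(2\kappa)\le\|x\|_2^2\le2n\qquad\text{and}\qquad|x\cdot\varepsilon|\le Cnr.$$
For large $T$, it follows that $x\cdot W=x\cdot\varepsilon-t\|x\|_2^2\le-tn/(4\kappa)$ and that $\|W\|_2\le3\sqrt n$. Decompose
$$x=\frac{x\cdot W}{\|W\|_2^2}\,W+x^\perp .$$
The pair $(x,W)$ is rotation invariant and independent of $X_{-j}$. Hence, given $(X_{-j},W,\|x^\perp\|_2)$, the direction of $x^\perp$ is uniform on the unit sphere of $W^\perp$, while $u$ is fixed by Lemma 3. Concentration on the sphere gives $|x^\perp\cdot u|\le Cr\|x\|_2\|u\|_2$ with probability at least $1-p^{-7}$. This proves (8).

**Under Assumption B.** Given $(X_{-j},W)$, the vector $u$ is fixed and the entries of $x$ are independent. The conditional law of $x_i$ is its original law reweighted by $\exp(-tW_ix_i-t^2x_i^2/2)$.

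With the stated probability, $\|W\|_\infty\le C\sqrt L$ and $\|W\|_2\le C\sqrt n$. On this event, $|tW_i|\le CTL/\sqrt n$ is small, and the weight equals $1-tW_ix_i+O(t^2(1+W_i^2))$. Since $x_i$ has mean zero and variance one,
$$\mathbb E[x\mid X_{-j},W]=-tW+d,\qquad |d_i|\le Ct^2(1+W_i^2).$$
As $n\ge KL^2$, we obtain
$$\|d\|_\infty\le CT^2L^2/n\le1,\qquad \|d\|_2\le CT^2L^{3/2}/\sqrt n\le\sqrt L.$$
Thus $|d\cdot u|\le\|u\|_{[L]}$.

Let $u=u'+u''$ be an optimal decomposition for $\|u\|_{[L]}$. We use boundedness for $u'$ and Hoeffding's inequality for $u''$. With conditional probability at least $1-p^{-7}$, they give
$$\big|(x-\mathbb E[x\mid X_{-j},W])\cdot u\big|\le2\kappa\|u'\|_1+C\sqrt L\|u''\|_2\le C\|u\|_{[L]} .$$
This proves (8).

### A.4 Conclusion

Since $\eta_j=1$ and $u\in\mathcal K_j$, we have $|X_j\cdot u-x\cdot u|\le\kappa$. Combining (7) and (8), and choosing $T$ large, we find
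$$X_j\cdot u\le-cT\big(1+\|u\|_{[L]}\big)+C\|u\|_{[L]}+\kappa\le-2 .$$
The same argument with $-x$ in place of $x$ gives $X_j\cdot u\ge2$ when $t=-Tr$. By (2), every $b$ then satisfies
$$|b_j-\beta_j^*|\le Tr+F_\mu(b)-\min F_\mu . \tag{9}$$

We take a union bound over $j$, the two signs of $t$, and $\mu$ in the grid
$$\mathcal G:=\{ir/n^2:\ 1\le i\le\lceil Mn^2\rceil\}.$$
There are at most $p^4$ cases. Together with the events of Lemmas 8 and 9, the total failure probability is at most $Cp^{-3}+Ce^{-cn}\le1/p$.

For every $\lambda\in[0,Mr]$, there is $\mu\in\mathcal G$ with $0\le\mu-\lambda\le r/n^2$. Lemmas 4 and 8 give
$$F_\mu(\hat\beta_\lambda)-\min F_\mu\le Cr/n. \tag{10}$$
Inserting this into (9) yields $\|\hat\beta_\lambda-\beta^*\|_\infty\le(T+C)r$. ∎

## Appendix B. Remaining Proofs

### B.1 Proof of Corollary 2

Set $\hat\beta=0$ if no interpolator exists. The solution of smallest Euclidean norm is unique, and hence equivariant under permutations of the columns. Since $Y$ depends only on $X_S$ and $\varepsilon$, the coordinates of $\hat\beta$ outside $S$ are exchangeable.

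Choose uniformly at random an index that maximizes $|\hat\beta_k|$ among these coordinates. It belongs to the original $p$ variables with probability at most $p/m\le\delta$, and it must do so whenever $\hat S\not\subseteq S$. On the event of Theorem 1, every coordinate in $S$ exceeds every appended coordinate in absolute value, so that $S\subseteq\hat S$. ∎

### B.2 Proof of Theorem 5

We again set $\sigma=1$ and take $n$ large. Put
$$a:=\sqrt{2\log(p/n)}\asymp\sqrt L,\qquad \omega:=L^{-3/4},\qquad a_\pm:=(1\pm\omega)a .$$
Standard bounds on the normal tail give
$$\bar\Phi(a_-)\ge\frac np\,e^{cL^{1/4}},\qquad\bar\Phi(a_+)\le\frac np\,e^{-cL^{1/4}}. \tag{11}$$

We use Cramér's moderate deviation theorem in the following form (Fan et al., 2013). Let $\zeta_i$ be independent and centered, with total variance one, and suppose that $|\mathbb E\zeta_i^m|\le\frac12m!\,\tau^{m-2}\,\mathbb E\zeta_i^2$ for all $m\ge2$ and some $\tau\le1/2$. Then
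$$\Big|\log\frac{\mathbb P(\sum_i\zeta_i>z)}{\bar\Phi(z)}\Big|\le C\big(z^3\tau+(1+z)\tau|\log\tau|\big)\qquad\text{for }0\le z\le c/\tau.$$
For $\zeta_i=X_{ij}v_i$ with a unit vector $v$, we may take $\tau=C\|v\|_\infty$. Hence, uniformly over $j$, over unit vectors $v$ with $\|v\|_\infty\le n^{-1/(3\kappa)}$, and over $0\le z\le\log n$,
$$\mathbb P(X_j\cdot v>z)=(1+o(1))\,\bar\Phi(z). \tag{12}$$

**Step 1: a sharp bound on the dual feasible set.** Let $k:=\lceil n^{1/\kappa}\rceil$ and $c_1:=c_0/2$, and define the norm
$$\mathcal N(v):=\min_{v=v'+v''}\Big\{c_1\max\big(\|v'\|_2,\ \|v'\|_1/\sqrt k\big)+a_-\|v''\|_2\Big\}.$$
We claim that $\mathbb P(X_j\cdot v\ge\mathcal N(v))\ge\pi_0=10n\ell/p$ for all $v$. Let $v'$ keep the $k$ largest coordinates of $v$, and let $v'':=v-v'$. Then $\mathcal N(v)\le c_1\|v'\|_2+a_-\|v''\|_2$.

If $a_-\|v''\|_2\le c_1\|v'\|_2$, then $\mathcal N(v)\le c_0\|v\|_2$, and the claim follows from (5). Otherwise,
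$$\|v''\|_\infty\le\|v'\|_2/\sqrt k\le n^{-1/(3\kappa)}\|v''\|_2.$$
The variables $X_j\cdot v'$ and $X_j\cdot v''$ are independent. So (5), (11) and (12) bound the probability from below by $c_0\bar\Phi(a_-)/2\ge\pi_0$.

By Lemma 7, with probability tending to one,
$$\mathcal N(v)\le1\qquad\text{for all }j\text{ and all }v\in\mathcal K_j. \tag{13}$$
In particular, these $v$ satisfy $\|v\|_2\le C$, so (10) holds.

**Step 2: a sharp bound on the noise term.** Condition on a noise vector that satisfies part 4 of Assumption U. Then (12) applies to $\pm\hat\varepsilon$. Using (11), and the sub-Gaussian tail bound beyond $\log n$, we get
$$\mathbb E\sum_j(|X_j\cdot\hat\varepsilon|-a_+)_+^2\le Cn(\log n)^2e^{-cL^{1/4}}+o(1)=o(\omega^2n).$$
By the Markov and Cauchy–Schwarz inequalities, with probability tending to one,
$$\hat\varepsilon\cdot X\Delta\le a_+\|\Delta\|_1+\omega\sqrt n\,\|\Delta\|_2\qquad\text{for all }\Delta. \tag{14}$$

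Put $Z:=X^\top\varepsilon/n$. Let $\mathcal E$ be the event on which (6), (13), (14) and part 4 of Assumption U hold, together with
$$\|Z\|_\infty\le Cr,\qquad \max_j\big|\|X_j\|_2^2/n-1\big|\le Cr.$$
Then $\mathbb P(\mathcal E)\to1$. For $\mu\in\mathcal G$, put $\theta:=\mu\vee\lambda_0$, so that $\theta\asymp r$ on $\mathcal E$. Fix a constant $T=T(\kappa,M)$ such that $\|Z\|_\infty+\theta\le(T-1)r$ on $\mathcal E$. From here on, constants may depend on $T$.

**Step 3: the dual vector is nearly proportional to $W$.** We show that on $\mathcal E$, for all $j$, $\mu\in\mathcal G$ and $|t|\le Tr$,
$$\Big\|u-\frac{W}{n\theta}\Big\|_2\le CL^{-3/4}. \tag{15}$$
Introduce the rescaled quantities
$$U:=\frac{\sqrt n\,\theta}{\sigma_\varepsilon}\,u,\qquad y:=\hat\varepsilon\cdot U=\frac{\theta\,\varepsilon\cdot u}{\sigma_\varepsilon^2},\qquad\Lambda:=\frac\mu\theta\in(0,1],\qquad N':=\frac{\theta N}{\sigma_\varepsilon^2}.$$
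Let $u=u'+u''$ be an optimal decomposition for $\mathcal N(u)\le1$, and rescale its parts in the same way to $U'$ and $U''$. Then $|\varepsilon\cdot u'|\le\|\varepsilon\|_\infty\sqrt k/c_1\le Cn^{1/2-1/(2\kappa)}$. Hence
$$|y-\hat\varepsilon\cdot U''|\le C\omega,\qquad\|U''\|_2\le\frac{\theta}{\lambda_0}\cdot\frac{1-c_1\|u'\|_2}{1-\omega}. \tag{16}$$
In particular, $y\le C$.

We also have $\theta|W\cdot u-\varepsilon\cdot u|\le\theta|t|\,\|X_j\|_2\|u\|_2\le C\omega$ and $\sqrt s\,r\le1/L\le\omega$. Lemma 9 therefore gives $rD\le C$, so that $H=\|\Delta\|_2$ and $N'$ are bounded. Since $\theta D/\sigma_\varepsilon^2=\Lambda\|U\|_2^2+N'$, its last inequality becomes
$$y\ge\Lambda\|U\|_2^2+N'-C\omega .$$
Next, take the inner product of $\varepsilon=n\mu u+X\Delta$ with $\hat\varepsilon/\|\varepsilon\|_2$. Using (14) and $\lambda_0\le\theta$, we obtain
$$1\le\Lambda y+N'+C\omega .$$
Eliminating $N'$ from the last two displays yields
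$$\Lambda\|U-\hat\varepsilon\|_2^2+(1-\Lambda)(1-y)\le C\omega. \tag{17}$$

If $\Lambda=1$, this gives $\|U-\hat\varepsilon\|_2^2\le C\omega$. If $\Lambda<1$, then $\theta=\lambda_0$, and (16) gives $y\le1-c_1\|u'\|_2+C\omega$. There are two subcases.

- If $\Lambda\ge1/2$, then (17) again gives $\|U-\hat\varepsilon\|_2^2\le C\omega$.
- If $\Lambda<1/2$, then (17) gives $y\ge1-C\omega$. Hence $\|u'\|_2\le C\omega$ and $\|U'\|_2\le C\omega\sqrt L$. By (16), also $\|U''-\hat\varepsilon\|_2^2=\|U''\|_2^2-2\hat\varepsilon\cdot U''+1\le C\omega$.

In all cases, $\|U-\hat\varepsilon\|_2\le CL^{-1/4}$, that is, $\|u-\varepsilon/(n\theta)\|_2\le CL^{-3/4}$. Since $\|W-\varepsilon\|_2/(n\theta)\le C/\sqrt n$, the claim (15) follows.

**Step 4: $W$ reveals little about $X_j$.** Fix $j$ and $|t|\le Tr$. Let $\mathbb P_0$ be the law of $(X,\varepsilon)$. The law of $(X,W)$ has density $f(W+tX_j)/f(W)$ with respect to $\mathbb P_0$. By part 3 of Assumption U, and since $t\to0$, the second moment of this density is at most
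$$\mathbb E\exp(\kappa t^2\|X_j\|_2^2)\le e^{Cnt^2}\le p^{C}.$$
Let $v$ be any function of $(X_{-j},W)$. Under $\mathbb P_0$, it is independent of $X_j$, so the event $|X_j\cdot v|>z\|v\|_2$ has $\mathbb P_0$-probability at most $2e^{-cz^2}$. The Cauchy–Schwarz inequality then gives, for a large enough $C$,
$$\mathbb P\big(|X_j\cdot v|>C\sqrt L\,\|v\|_2\big)\le p^{-7}.$$

We apply this to $v=W$ and to the component of $u$ orthogonal to $W$, which is allowed by Lemma 3. We take a union bound over $j$, over $\mu\in\mathcal G$, and over the multiples $t$ of $r/n$ in $[-Tr,Tr]$. There are at most $p^5$ cases.

The vector $u-W/(n\theta)$ is the orthogonal sum of that component of $u$ and a multiple of $W$. By (15), its inner product with $X_j$ is therefore at most $CL^{-1/4}$ in absolute value. Also, $X_j\cdot W/n=Z_j-t+O(r^2)$. So with probability tending to one, in all these cases,
$$\Big|X_j\cdot u-\frac{Z_j-t}{\theta}\Big|\le C_1L^{-1/4}, \tag{18}$$
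where $C_1$ is a constant.

**Step 5: conclusion.** Given $\lambda\in[0,Mr]$, choose $\mu\in\mathcal G$ as in (10). Put
$$t^*:=\operatorname{soft}(\beta_j^*+Z_j,\theta)-\beta_j^*.$$
Then $|t^*|\le(T-1)r$, and $(Z_j-t^*)/\theta$ is a subgradient of $|\cdot|$ at $\beta_j^*+t^*$. Choose a grid point $t$ with
$$(C_1+1)\,\theta L^{-1/4}\le t-t^*\le(C_1+2)\,\theta L^{-1/4}.$$
If $b_j>\beta_j^*+t$, then (2), (18) and the monotonicity of subgradients give
$$F_\mu(b)-\min F_\mu\ge\Big(\frac{Z_j-t^*}{\theta}-X_j\cdot u\Big)(b_j-\beta_j^*-t)\ge L^{-1/4}(b_j-\beta_j^*-t).$$
Together with (10), this shows that $(\hat\beta_\lambda)_j-\beta_j^*\le t^*+CrL^{-1/4}$. A grid point to the left of $t^*$ gives the matching lower bound.

Finally, soft thresholding is 1-Lipschitz in the threshold, and $|\theta-(\lambda\vee\lambda_0)|\le r/n^2$. Since $rL^{-1/4}=L^{1/4}/\sqrt n$, the theorem follows. ∎

### B.3 Proof of Corollary 6

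Set $\sigma=1$ and $\theta:=\lambda\vee\lambda_0$. Given $\varepsilon$, the variables $\sqrt nZ_j/\sigma_\varepsilon=X_j\cdot\hat\varepsilon$ are independent, and they satisfy (12) in both tails on the event in part 4 of Assumption U. So the maximum of any $m$ of them, with fixed signs or in absolute value, equals $\sqrt{2\log m}+o_{\mathbb P}(\sqrt L)$.

Because the signals are strong, the error of soft thresholding is $|Z_j-\theta\operatorname{sign}(\beta_j^*)|$ on $S$ with probability tending to one. Off $S$, it is $(|Z_j|-\theta)_+$. Theorem 5 now gives (3).

Measure $\theta$ and the loss in units of $\sigma_\varepsilon\sqrt{2\log(n)/n}$. The leading term of (3) is then asymptotically $\max\{\theta+\sqrt\gamma,\sqrt\alpha-\theta\}$. Here $\theta\ge\sqrt{\alpha-1}$, with equality at $\lambda=0$. The minimum is attained at
$$\theta=\max\{\sqrt{\alpha-1},\ (\sqrt\alpha-\sqrt\gamma)/2\}.$$
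This proves (4) with the infimum restricted to $\lambda\le Mr$, for every large $M$.

It remains to exclude $\lambda>Mr$. For large $M$, with probability tending to one, we have $\|Z\|_\infty\le\lambda/2$ for all such $\lambda$, and $\|X_S\|_{\rm op}^2\le2n$. Let $\Delta:=\hat\beta_\lambda-\beta^*$. The optimality condition is $X^\top X\Delta/n=Z-\lambda z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_\lambda$. Taking the inner product with $\Delta$ gives
$$\|X\Delta\|_2^2/n\le\tfrac32\lambda\|\Delta_S\|_1\le\tfrac32\lambda s\|\Delta\|_\infty.$$
If $\|\Delta\|_\infty<\min_{j\in S}|\beta_j^*|$, then $|z_j|=1$ on $S$, and therefore
$$s\lambda^2/4\le\|X_S^\top X\Delta/n\|_2^2\le2\|X\Delta\|_2^2/n\le3\lambda s\|\Delta\|_\infty .$$
In either case, $\|\Delta\|_\infty\ge\min\{\min_{j\in S}|\beta_j^*|,\ Mr/12\}$. For large $M$, this exceeds the loss at $\lambda=0$. ∎

## Appendix C. Large Outliers

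Theorem 1 allows arbitrary noise when the design is Gaussian. This cannot be extended to all bounded designs.

**Proposition 10.** *There are constants $c,K>0$ with the following property. Let the entries of $X$ be independent and equal to $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Let $\beta^*=ce_1$ and $\varepsilon=\sqrt n\,e_1+cg$, where $g$ is standard normal. If $n\ge K$ and $p\ge Kn$, then with probability at least $1/3$, every basis pursuit solution has $(\hat\beta_0)_1=0$, and hence sup-norm error at least $c$.*

With $\sigma=1$, this noise meets all the noise conditions of Assumption U except the bound on $\|\varepsilon\|_\infty$.

*Proof.* Let $A:=\{k\ge2:X_{1k}\ne0\}$, and for $k\in A$ let
$$\xi_k:=\operatorname{sign}(X_{1k})\,(X_{2k},\dots,X_{nk})\in\mathbb R^{n-1}.$$
Given the first row of $X$, these vectors are independent and satisfy (5). For large $K$, we have $|A|\ge p/4$ with probability close to one. Apply Lemma 7 with $J=(-\infty,1]$, $\mathcal N=c_0\|\cdot\|_2$ and $\pi_0=c_0$. With probability close to one, it gives $\max_{k\in A}\xi_k\cdot v\ge c_0$ for every unit vector $v$. The convex hull of the $\xi_k$ then contains the centered ball of radius $c_0$.

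Take $c=c_0/12$, and let $Y':=(Y_2,\dots,Y_n)$. With probability at least $1/3$, the above event holds together with
$$X_{11}=0,\qquad Y_1\ge\sqrt n/2,\qquad \|Y'\|_2\le4c\sqrt n.$$
In that case, $\sqrt2\,Y'/Y_1=\sum_{k\in A}w_k\xi_k$ for some convex weights $w_k$. Define $b_k=w_kY_1\operatorname{sign}(X_{1k})/\sqrt2$ for $k\in A$, and $b_k=0$ otherwise. Then $Xb=Y$ and $\|b\|_1=Y_1/\sqrt2$.

By the first equation of $X\tilde b=Y$, every interpolator $\tilde b$ satisfies $\sum_{k\in A}|\tilde b_k|\ge Y_1/\sqrt2$. Hence every basis pursuit solution vanishes outside $A$, and in particular at the first coordinate. ∎

## References

P. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 2022.

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B*, 80, 2018.

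S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20, 1998.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

M. Chichignoud, J. Lederer, and M. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.*, 17, 2016.

G. Chinot, M. Löffler, and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*, 50, 2022.

P. Descloux and S. Sardy. Model selection with Lasso-Zero: adding straw to the haystack to better find needles. *J. Comput. Graph. Statist.*, 30, 2021.

N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, 110, 2013.

X. Fan, I. Grama, and Q. Liu. Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Process. Appl.*, 123, 2013.

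E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 64, 1989.

A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 46, 2018.

G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195, 2005.

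K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.*, 2, 2008.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109, 1990.

V. Saligrama and M. Zhao. Thresholded basis pursuit: LP algorithm for order-wise optimal support recovery for sparse and approximately sparse signals from noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B*, 58, 1996.

M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2009.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.

P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10, 2010.

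Y. Wu, D. Boos, and L. Stefanski. Controlling variable selection by the addition of pseudovariables. *J. Amer. Statist. Assoc.*, 102, 2007.

F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.*, 11, 2010.
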